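# Phaseless inverse scattering from a single diffraction pattern with background information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a potential $v$ in the Schrödinger equation in dimension $d\ge2$ from the differential scattering cross section for one incident plane wave at one energy $E$. We assume that $v$ is supported in the unit ball and that $|\widehat v(p)|\le N(1+|p|^2)^{-m/2}$, where $m>d$. Around $v$ we place a known, energy independent background potential, namely one realisation of an explicit Gaussian field on a spherical shell. For almost every realisation and all sufficiently large $E$, this single intensity pattern determines $v$ up to an error decaying as a power of $E$. The reconstruction iterates convex least squares problems, starts from zero, includes multiple scattering, and tolerates polynomially small noise. For $m\ge2d$ its $L^2$ error is $O(E^{-\alpha})$ for every $\alpha<\frac{d-1}{2d}(m-\frac d2)$. No method attains a larger exponent than this bound on the same class with this background, even if the phase is measured. Without a background, the worst-case error does not tend to zero.

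**Keywords:** Schrödinger equation, monochromatic scattering, phaseless inverse scattering, single-shot tomography, random background

**AMS subject classification:** 35J10, 35P25, 35R30, 60B20, 78A46, 81U40

## 1 Introduction

A tomographic experiment usually illuminates an object from many directions. This is impossible if the object changes quickly or is destroyed by the first exposure. One then has a single diffraction pattern. Such data lack the phase, and they depend on $d-1$ variables, while the object depends on $d$ variables. Known background scatterers are an established remedy for the missing phase. We show that, at high energy, a suitable background also compensates for the missing variable.

Consider the equation

$$-\Delta\psi+V\psi=E\psi,\qquad x\in\mathbb R^d,\quad d\ge2,\quad E=\kappa^2,\tag{1.1}$$

with bounded, compactly supported $V$. Let $\psi^+$ be its solution equal to $e^{ikx}$ plus an outgoing wave, where $|k|=\kappa$. Put

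$$f[V](\theta)=\int e^{-i\kappa\theta x}V(x)\psi^+(x)\,dx,\qquad I[V]=|f[V]|^2,\qquad\theta\in\mathbb S^{d-1}.\tag{1.2}$$

Up to explicit factors depending on $d$ and $\kappa$, these are the scattering amplitude and the differential scattering cross section. We use $I$ only on

$$\Sigma=\Sigma_k=\{\theta\in\mathbb S^{d-1}:\ \theta k\le\kappa/2\},$$

so a cone around the direct beam is excluded.

Let $B_r=\{|x|<r\}$, $D=B_1$, $\langle p\rangle=(1+|p|^2)^{1/2}$ and $\widehat v(p)=\int e^{ipx}v(x)\,dx$. The unknown potential may be complex-valued and belongs to

$$\mathcal V=\{v:\ \operatorname{supp}v\subset\overline D,\ \ |\widehat v(p)|\le N\langle p\rangle^{-m}\text{ for all }p\},\qquad m>d,\quad N>0.\tag{1.3}$$

For integer $m$, every $v\in W^{m,1}(\mathbb R^d)$ supported in $\overline D$ satisfies (1.3) for some $N$.

**Problem 1.** *Find $v\in\mathcal V$ approximately from $I[v+w]$ on $\Sigma_k$ for one vector $k$, where $w$ is a known potential supported away from $D$.*

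Our starting point is the work of Hohage, Novikov and Sivkin [7], which continues [1, 14, 15, 16]. There one background and one energy suffice for an approximate reconstruction, but the data form a $d$-dimensional family and involve a continuum of incident directions.

For $w=0$, in the Born approximation, Problem 1 is essentially the problem of *ankylography*, proposed in [18]. That proposal was disputed on dimensional grounds in [19, 21]; see [10] for a later single-pattern method. The idea of producing many illumination directions with a diffuser was demonstrated experimentally in [8]. Uniqueness for a discrete model with several randomly coded patterns is proved in [5]. Single random inputs have also been used to probe structured matrices [3] and in other inverse problems [6, 22]. We know of no earlier convergence theorem for Problem 1, even in a linearised form.

Our results are as follows.

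1. We take for $w$ a realisation of a Gaussian field on a shell surrounding $D$. Almost surely, the same $w$ works for all $v\in\mathcal V$ and all sufficiently large $|k|$. We obtain a global stability estimate and an iterative reconstruction (Theorems 3.1 and 3.2). For $m\ge2d$, exact data and any $\varepsilon>0$, a number of iterations independent of $E$ gives $u_E$ with

$$\|v-u_E\|_{L^2}=O\big(E^{-\frac{d-1}{2d}(m-\frac d2)+\varepsilon}\big),\qquad\|v-u_E\|_{L^\infty}=O\big(E^{-\frac{d-1}{2d}(m-d)+\varepsilon}\big).\tag{1.4}$$

For $d<m<2d$ we obtain positive exponents, which may be smaller.

2. The $L^2$ exponent in (1.4) is optimal on $\mathcal V$, even for exact phased data. If errors of size $e^{-\kappa}$ are allowed in the data, the same obstruction holds for every background outside $D$ that is supported in a fixed ball and has size at most $c\kappa$ (Theorem 3.4).

3. For $w=0$ no convergent reconstruction exists (Proposition 3.5).

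In this sense a single pattern resolves lengths down to about $\kappa^{-(d-1)/d}$. This is the scale at which the number of resolution cells equals the number $\kappa^{d-1}$ of degrees of freedom of the pattern.

The information comes from double scattering. The wave is scattered by $w$ into all directions, then crosses $v$, and finally interferes with the wave scattered by $w$ alone.

Section 2 contains preliminaries. The results are stated in Section 3 and discussed in Section 4. The longer proofs are in Appendices A–C.

## 2 Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, of $\ell^2$, or of an operator, and $\|\cdot\|_\Sigma$ for the norm of $L^2(\Sigma)$. The constants $c,C>0$ and those in $\lesssim$ do not depend on $k$ or on $v\in\mathcal V$. Throughout, $\kappa$ is large.

### 2.1 Direct scattering

Let $G$ be the outgoing fundamental solution of $\Delta+\kappa^2$, and let $\mathcal G$ be convolution with $G$. For $z,q\in\mathbb R^d$ put $\mathcal G_z=e^{-izx}\mathcal Ge^{izx}$ and $e_q(x)=e^{-iqx}$. Then

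$$\mathcal G_z(e_qF)=e_q\,\mathcal G_{z-q}F.\tag{2.1}$$

In terms of $\mu=e^{-ikx}\psi^+$, the Lippmann–Schwinger equation and (1.2) read

$$\mu=1+\mathcal G_k(V\mu),\qquad f[V](\theta)=\widehat{V\mu}(p),\qquad p=p(\theta)=k-\kappa\theta.\tag{2.2}$$

For $\theta\in\Sigma$ we have $pk\ge\kappa^2/2$ and $\kappa\le|p|\le2\kappa$.

The operator $\mathcal G_z$ commutes with derivatives. Hence Agmon's estimate [2] gives, uniformly in $z$,

$$\|\mathcal G_zF\|_{H^r(B_R)}\le C_{r,R}\,\kappa^{-1}\|F\|_{H^r(\mathbb R^d)},\qquad\operatorname{supp}F\subset\overline B_R,\quad r=0,1,\dots\tag{2.3}$$

In particular, (2.2) is uniquely solvable by the Born series if $\operatorname{supp}V\subset\overline B_R$ and $\|V\|_\infty/\kappa$ is small. Plancherel's formula gives

$$-\operatorname{Im}\int\overline F\,\mathcal GF\,dx=c_d\,\kappa^{d-2}\int_{\mathbb S^{d-1}}|\widehat F(\kappa\theta)|^2d\theta,\qquad c_d>0.\tag{2.4}$$

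By (2.3) and (2.4), the operator $\mathcal RF(\theta)=\widehat F(p(\theta))$ satisfies

$$\|\mathcal RF\|_\Sigma\lesssim\kappa^{-(d-1)/2}\|F\|,\qquad\operatorname{supp}F\subset\overline B_6.\tag{2.5}$$

The Hankel function formula for $G$ shows that

$$|G|+|\nabla G|+|\partial_\kappa G|\lesssim\kappa^d|x|^{1-d},\qquad|x|\le12.\tag{2.6}$$

Applying Young's inequality $d$ times, with a gain $1/(2d)$ in the reciprocal exponent each time, we get

$$\|(\mathcal G_kV)^d\|_{L^2(B_6)\to L^\infty(B_6)}\lesssim(\kappa^d\|V\|_\infty)^d,\qquad\operatorname{supp}V\subset\overline B_6.\tag{2.7}$$

### 2.2 Some known results with background information

In [7, 16] the background is supported in a convex domain at distance greater than $\operatorname{diam}D$ from $D$. At smaller distances uniqueness can fail already in the Born approximation [17].

Suppose that $v\in W^{m,1}$, $m>d$, and $|\widehat w(p)|\ge c\langle p\rangle^{-\beta_0}$, $\beta_0>d$. The iterates of [7] then have $L^\infty$ errors $O(E^{-\alpha_j})$, where

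$$\alpha_j\uparrow\frac{m-d}{2(\beta_0+d)}<\frac{m-d}{4d}.$$

In the Born approximation, [7] obtains the exponent $(m-d)/2$. For $m\ge2d$ and small $\varepsilon$, the $L^\infty$ exponent in (1.4) lies between these values, although only one incident wave is used. Our background and our algorithm differ from those of [7].

### 2.3 Some known probabilistic inequalities

**Hypercontractivity** [9]. A polynomial $F$ of degree at most $j$ in Gaussian variables satisfies $(\mathbb E|F|^r)^{1/r}\le C_{j,r}(\mathbb E|F|^2)^{1/2}$ for $r\ge2$.

**Noncommutative Khintchine inequality** [11]. Let $\xi_i$ be independent standard real Gaussians, and let $A_i$ map an $n$-dimensional Hilbert space into a Hilbert space. The Schatten norm inequality of [11] implies, for $r\ge2$,

$$\Big(\mathbb E\Big\|\sum\xi_iA_i\Big\|^r\Big)^{1/r}\le C_r\,n^{1/r}\max\Big(\Big\|\sum A_i^*A_i\Big\|,\Big\|\sum A_iA_i^*\Big\|\Big)^{1/2}.\tag{2.8}$$

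Here one uses that both sums have trace at most $n\|\sum A_i^*A_i\|$.

**Matrix Bernstein inequality** [20]. Let $X_j$ be independent symmetric $n\times n$ matrices with $0\le X_j\le R\,\mathrm{Id}$ and $\sum\mathbb EX_j\le\mathrm{Id}$. Then

$$\mathbb P\Big(\Big\|\sum(X_j-\mathbb EX_j)\Big\|\ge\lambda\Big)\le2n\,e^{-\lambda^2/(3R)},\qquad0<\lambda\le1.\tag{2.9}$$

An event holds *with overwhelming probability* if its complement has probability $O(\kappa^{-A})$ for every $A$, uniformly in the direction of $k$. We write $X\prec Y$ if, for each $\varepsilon>0$, the inequality $X\le\kappa^\varepsilon Y$ holds with overwhelming probability. If $X$ and $Y$ depend on potentials, test functions or coefficient vectors, the exceptional event must be the same for all of them.

## 3 Main results

### 3.1 The background and the stability estimate

Fix a real function $\chi\in C_c^\infty(\{3<|x|<6\})$ equal to $1$ on $\Omega_0=\{4<|x|<5\}$. Let $\Lambda=\frac12\mathbb Z^d$. Let $g_q$, $q\in\Lambda$, be standard circular complex Gaussians, independent except for the relation $g_{-q}=\overline{g_q}$; the variable $g_0$ is standard real. Define

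$$w=\chi\sum_{q\in\Lambda}\langle q\rangle^{-\beta}g_qe_q,\qquad\beta=\frac d2+s,\qquad0<s<\frac1{2d},\qquad\beta+1<m.\tag{3.1}$$

Such $s$ exists because $m>d\ge2$.

The dyadic block $|q|\sim M$ of the series has pointwise variance $\lesssim M^{-2s}$. By Nikolskii's inequality, its supremum has $L^r(\mathbb P)$ norm at most $C_rM^{d/r-s}$. Thus the dyadic partial sums converge uniformly almost surely, $w$ is real and continuous, and $\|w\|_\infty$ has finite moments of all orders.

Put

$$\gamma_*=\min\Big\{\frac{d-1}d,\ \frac{m-\beta-1}{m-(d-1)/2}\Big\}>0,\qquad\nu=\frac1{2d}-s>0.\tag{3.2}$$

We have $\gamma_*=(d-1)/d$ exactly when $m\ge2d-\frac12+ds$. This includes all $m\ge2d$.

**Theorem 3.1.** *Let $d\ge2$, let $\mathcal V$ and $w$ be given by (1.3) and (3.1), and let $0<\gamma<\gamma_*$. For almost every realisation of $w$ there is $\kappa_0$ such that, for all $k$ with $\kappa=|k|\ge\kappa_0$ and all $v,v'\in\mathcal V$,*

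$$\|v-v'\|\le\kappa^{2\beta+3/2}\,\big\|I[v+w]-I[v'+w]\big\|_\Sigma+\kappa^{-\gamma(m-d/2)}.\tag{3.3}$$

The natural size of the data on $\Sigma$ is $\mathbb E|\widehat w(p)|^2\asymp\kappa^{-2\beta}$. Errors measured relative to this size are therefore amplified by at most $\kappa^{3/2}$.

### 3.2 Iterative reconstruction

Define

$$Th=\mathcal R\big(h\,\mathcal G_kw+w\,\mathcal G_kh\big),\qquad Lh=2\operatorname{Re}\big(\overline{\mathcal Rw}\;Th\big).\tag{3.4}$$

The real-linear operator $L:L^2(D)\to L^2(\Sigma)$ depends only on $w$ and $k$.

**Algorithm 1.**

*Input:* $k$, $w$, $m$, $N$, and a measured pattern $I^{\rm meas}\in L^2(\Sigma)$.

Set $u^0=0$. For $j=0,1,\dots$, compute $I[u^j+w]$ and choose

$$u^{j+1}\in\operatorname*{argmin}_{u\in\mathcal V}\big\|L(u-u^j)-\big(I^{\rm meas}-I[u^j+w]\big)\big\|_\Sigma.\tag{3.5}$$

The set $\mathcal V$ is convex and compact in $L^2$, so (3.5) is a convex problem that has a solution. Correcting a fixed approximate inverse by one direct solve per step follows the approach of [14, 1, 7].

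**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for almost every realisation of $w$ there is $\kappa_0$ with the following property. If $|k|\ge\kappa_0$, $v\in\mathcal V$ and $\|I^{\rm meas}-I[v+w]\|_\Sigma\le\delta$, then*

$$\|v-u^j\|\le\kappa^{-\nu j}\|v\|+\kappa^{2\beta+3/2}\delta+\kappa^{-\gamma(m-d/2)},\qquad j\ge0.\tag{3.6}$$

For $h\in\mathcal V-\mathcal V$, splitting the Fourier integral at $|p|=\kappa^\gamma$ gives

$$\|h\|_\infty\lesssim\kappa^{\gamma d/2}\|h\|+\kappa^{-\gamma(m-d)}.$$

Thus (3.6), with $\delta=0$ and $j\ge m/\nu$, implies both estimates in (1.4).

The two theorems follow from the next statement, which is proved in Appendices A and B.

**Proposition 3.3.** *Let $0<\gamma_1<\gamma_*$ and $\varepsilon>0$. Put*

$$K=\kappa^{\gamma_1},\qquad\tau=K^{-m+(d-1)/2}.$$

*Almost surely, for all sufficiently large $|k|$ and all $v,v'\in\mathcal V$, $h=v-v'$, we have*

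$$\kappa^{2\beta+1}\|Lh\|_\Sigma\ge cK^{-1/2}\|h\|-\kappa^\varepsilon\tau,\tag{3.7}$$

$$\kappa^{2\beta+1}\big\|I[v+w]-I[v'+w]-Lh\big\|_\Sigma\le\kappa^\varepsilon\big(\kappa^{s-1/2}\|h\|+\tau\big).\tag{3.8}$$

*Moreover, the scattering solution for $v+w$ satisfies $|\psi^+|\ge1/2$ on $D$.*

*Proof of Theorems 3.1 and 3.2.* Choose $\gamma_1\in(\gamma,\gamma_*)$ and then a small $\varepsilon$. For any fixed $C$ and large $\kappa$,

$$CK^{1/2}\le\tfrac12\kappa^{1/2},\qquad CK^{1/2}\kappa^{\varepsilon+s-1/2}\le\kappa^{-\nu}\le\tfrac12,\qquad CK^{1/2}\kappa^\varepsilon\tau\le\tfrac12\kappa^{-\gamma(m-d/2)}.$$

Combining (3.7) with (3.8) and absorbing the term containing $\|h\|$ gives (3.3).

Since $v$ is admissible in (3.5), the triangle inequality gives

$$\|L(u^{j+1}-v)\|_\Sigma\le2\delta+2\big\|I[v+w]-I[u^j+w]-L(v-u^j)\big\|_\Sigma.$$

By (3.7) and (3.8),

$$\|v-u^{j+1}\|\le\kappa^{-\nu}\|v-u^j\|+\tfrac12\big(\kappa^{2\beta+3/2}\delta+\kappa^{-\gamma(m-d/2)}\big).$$

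Induction gives (3.6). □

### 3.3 Optimality

**Theorem 3.4.** *Let $d\ge2$, $m>d$, $N>0$ and $R\ge6$. There are $c,\kappa_1>0$ with the following property. Let $|k|\ge\kappa_1$, and let $w$ be any potential, possibly depending on $k$, with $\operatorname{supp}w\subset\overline B_R\setminus D$ and $\|w\|_\infty\le c\kappa$. Then there are real $v,v'\in\mathcal V$ such that*

$$\|v-v'\|\ge c\,\kappa^{-\frac{d-1}d(m-\frac d2)},\qquad\sup_{\mathbb S^{d-1}}\big|f[v+w]-f[v'+w]\big|\le e^{-\kappa}.\tag{3.9}$$

*For the background (3.1), almost surely and for all large $|k|$, one can also arrange that $f[v+w]=f[v'+w]$ exactly, allowing $v'\in\mathcal V$ to be complex-valued.*

**Proposition 3.5.** *There is $c>0$ such that, for every sufficiently large $|k|$, some real $v\in\mathcal V$ satisfies $\|v\|\ge c$ and $f[v]\equiv0$.*

Both statements are proved in Appendix C.

## 4 Conclusions

In comparison with [7], the data are reduced from a continuum of diffraction patterns to one. For $m\ge2d$ the resulting loss in the $L^2$ exponent is exactly the loss forced by the number of degrees of freedom. The absence of the phase causes no further loss in this exponent.

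The results have several limitations. The background surrounds the object and must be known. The class $\mathcal V$ is fixed as $E$ grows, so media of fixed refractive contrast are not covered. The threshold $\kappa_0$ depends on the realisation and is not explicit, and we have not tested Algorithm 1 numerically. We do not claim optimality in $L^\infty$, on balls of $W^{m,1}$, or when $\gamma_*<(d-1)/d$. It would be interesting to determine which backgrounds that do not surround $D$ give algebraic convergence.

## Appendix A. The nonlinear remainder

Fix $\eta\in C_c^\infty(B_2)$ with $\eta=1$ on $\overline D$. For a sequence $t=(t_n)_{n\in\Lambda}$ put

$$\Pi t=\eta\sum_nt_ne_n.$$

The functions $e_n$ form an orthogonal basis of $L^2(Q)$, where $Q=[-2\pi,2\pi]^d\supset B_6$. Hence $\|\Pi t\|\lesssim\|t\|$, and every $h\in\mathcal V-\mathcal V$ can be written as

$$h=\Pi t,\qquad t_n=|Q|^{-1}\widehat h(n),\qquad|t_n|\lesssim\langle n\rangle^{-m},\qquad\|t\|\le\|h\|.\tag{A.1}$$

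The condition $\gamma_1<\gamma_*$ gives

$$\kappa^{\beta+1-m}\le\tau,\qquad K(K/\kappa)^{d-1}=\kappa^{-2\varepsilon_1}\quad\text{for some }\varepsilon_1>0.\tag{A.2}$$

Since $\|w\|_\infty\prec1$, the Born series converge for all $V\in\mathcal V+w$ with overwhelming probability.

**Lemma A.1.** *For $V=v+w$, $v\in\mathcal V$, we have*

$$\|\mathcal G_kw\|_{L^\infty(B_6)}+\|\mu-1\|_{L^\infty(B_6)}\prec\kappa^{-1},\qquad\|\mu-1-\mathcal G_kV\|_{L^\infty(B_6)}\prec\kappa^{-2},\tag{A.3}$$

$$\sup_\Sigma|\mathcal Rw|\prec\kappa^{-\beta},\qquad\sup_\Sigma|f[V]-\mathcal Rw|\prec\kappa^{-\beta-1}.\tag{A.4}$$

*Proof.* Let $a_i\in\{\chi,\eta\}$ and $q_i\in\Lambda$. By (2.1), (2.3) and Sobolev embedding,

$$(\mathcal G_ka_1e_{q_1})\cdots(\mathcal G_ka_je_{q_j})1=e_{q_1+\dots+q_j}\,b,\qquad\|b\|_{C^r(\overline B_6)}\le C_{j,r}\kappa^{-j},\tag{A.5}$$

uniformly in the $q_i$. After multiplication by $a_0e_{q_0}$, the Fourier transform of (A.5) at $p$ is therefore bounded by

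$$C_{j,A}\,\kappa^{-j}\langle p-q_0-\dots-q_j\rangle^{-A}\qquad\text{for every }A.\tag{A.6}$$

Next consider a finite sum

$$F=\sum M(q_1,\dots,q_r)\prod_{i=1}^r\langle q_i\rangle^{-\beta}g_{q_i},\qquad|M(q_1,\dots,q_r)|\le H(q_1+\dots+q_r),$$

with deterministic coefficients. Put $\rho(q)=\langle q\rangle^{-2\beta}$. We claim that

$$\mathbb E|F|^2\le C_r\sum_q\rho(q)H(q)^2.\tag{A.7}$$

Expand $\mathbb EF\overline F$ by Wick's formula, using $\mathbb Eg_qg_{q'}=\delta_{q,-q'}$. Frequencies paired inside $F$, or inside $\overline F$, cancel in the argument of $H$. A pairing with $i$ pairs joining $F$ to $\overline F$ thus contributes at most

$$\|\rho\|_{\ell^1}^{\,r-i}\sum_q\rho^{*i}(q)H(q)^2.$$

Since $2\beta>d$, we have $\rho\in\ell^1$ and $\rho^{*i}\le C_i\rho$, including the case $\rho^{*0}=\delta_0$. This proves (A.7).

Let each $V_i$ be either $v$ or $w$. Expand the factors $w$ by (3.1) and the factors $v$ by (A.1). Fix the frequencies of the factors $v$, and call their sum $n$. Apply (A.7) with $H=C\kappa^{-j}$ in the case of (A.5), and with $H(q)=C\kappa^{-j}\langle p-n-q\rangle^{-A}$ in the case of (A.6). By hypercontractivity, the resulting $L^r(\mathbb P)$ norms are $\lesssim\kappa^{-j}$ and $\lesssim\kappa^{-j}\langle p-n\rangle^{-\beta}$, respectively.

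The coefficient bound in (A.1) is common to all $v$. Also, since $m>d>\beta$,

$$\langle\cdot\rangle^{-m}*\langle\cdot\rangle^{-m}\lesssim\langle\cdot\rangle^{-m},\qquad\sum_n\langle n\rangle^{-m}\langle p-n\rangle^{-\beta}\lesssim\langle p\rangle^{-\beta}.$$

Minkowski's inequality now gives, for fixed $x\in B_6$ and $\theta\in\Sigma$,

$$\Big\|\sup_{v\in\mathcal V}\big|(\mathcal G_kV_1\cdots\mathcal G_kV_j1)(x)\big|\Big\|_{L^r(\mathbb P)}\le C_{j,r}\kappa^{-j},$$

$$\Big\|\sup_{v\in\mathcal V}\big|\mathcal R(V_0\mathcal G_kV_1\cdots\mathcal G_kV_j1)(\theta)\big|\Big\|_{L^r(\mathbb P)}\le C_{j,r}\kappa^{-\beta-j}.$$

These bounds are first obtained for partial sums of (3.1), and pass to $w$ by Fatou's lemma.

By (2.6), the functions in question have Lipschitz constants $\prec\kappa^{C_j}$ in $x$ and $\theta$. Markov's inequality on a net of polynomial cardinality shows that their suprema over $x$ and $\theta$ are $\prec\kappa^{-j}$ and $\prec\kappa^{-\beta-j}$.

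Finally,

$$\mu=\sum_{j<J}(\mathcal G_kV)^j1+(\mathcal G_kV)^J\mu.$$

By (2.3) and (2.7), the last term is $\prec\kappa^{d^2+d-J}$ in $L^\infty(B_6)$. Take $J$ large, and use $|\mathcal Rv|\lesssim\kappa^{-m}\le\kappa^{-\beta-1}$ on $\Sigma$. □

**Lemma A.2.** *For each $\varepsilon>0$, estimate (3.8) holds for all $v,v'\in\mathcal V$ with overwhelming probability.*

*Proof.* Let $V=v+w$ and $V'=v'+w$, with corresponding $\mu,\mu'$ and $f,f'$. Equation (2.2) gives

$$(1-V'\mathcal G_k)(V\mu-V'\mu')=h\mu.$$

Consequently $V\mu-V'\mu'=h+h\mathcal G_kV+V'\mathcal G_kh+F$, where

$$F=h(\mu-1-\mathcal G_kV)+V'\mathcal G_k\big(h(\mu-1)\big)+(V'\mathcal G_k)^2(1-V'\mathcal G_k)^{-1}(h\mu).$$

By (2.3) and (A.3), $\|F\|\prec\kappa^{-2}\|h\|$. By (A.1) and (A.6),

$$|\mathcal R(h+h\mathcal G_kv+v'\mathcal G_kh)|\lesssim\kappa^{-m}\quad\text{on }\Sigma.$$

Thus (2.5) yields

$$\|f-f'-Th\|_\Sigma\prec\kappa^{-(d+3)/2}\|h\|+\kappa^{-m}.\tag{A.8}$$

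Estimates (2.3), (2.5) and (A.3) also give

$$\|Tu\|_\Sigma\prec\kappa^{-(d+1)/2}\|u\|,\qquad u\in L^2(B_2).\tag{A.9}$$

Now write

$$|f|^2-|f'|^2-Lh=2\operatorname{Re}\big(\overline{\mathcal Rw}\,(f-f'-Th)\big)+\operatorname{Re}\big(\overline{(f+f'-2\mathcal Rw)}\,(f-f')\big).$$

By (A.4), (A.8) and (A.9), its norm is $\prec\kappa^{-\beta}(\kappa^{-(d+3)/2}\|h\|+\kappa^{-m})$. Multiply by $\kappa^{2\beta+1}$ and use (A.2). □

## Appendix B. Proof of Proposition 3.3

Put $U=\kappa^\beta\mathcal Rw$ and $Z=\kappa^{\beta+1}T\Pi$. Write $Z=Z^1+Z^2$ according to the two terms of $T$ in (3.4). Let $\mathcal H=\ell^2(\Lambda\cap B_K)$.

### B.1 Upper bounds

Since $G$ is even, $\mathcal R(h\mathcal G_kw)(\theta)=\int e^{ipx}w\,\mathcal G_{-\kappa\theta}h\,dx$. Hence, with $z_1=-\kappa\theta$ and $z_2=k$,

$$Z^i=\sum_qg_qA^i_q,\qquad A^i_q(\theta,n)=\kappa^{\beta+1}\langle q\rangle^{-\beta}\,\big(\chi\,\mathcal G_{z_i-n}\eta\big)^{\wedge}(p-q-n).$$

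For $a\in C_c^\infty(B_2)$ we have $\mathcal G_z(\Delta+2iz\nabla+\kappa^2-|z|^2)a=a$ and $\chi a=0$. Therefore

$$(|z|^2-\kappa^2)\,\chi\mathcal G_za=\chi\mathcal G_z(\Delta+2iz\nabla)a.$$

Using this identity twice, together with (2.3), we obtain

$$\|\chi\mathcal G_z\eta\|_{H^r}\le C_r\kappa^{-1}\omega(z),\qquad\omega(z)=\langle|z|-\kappa\rangle^{-2}.$$

If $\theta\in\Sigma$ and $|n|\le\kappa/2$, then $|p-n|\ge\kappa/2$, so $\kappa^\beta\langle q\rangle^{-\beta}\lesssim\langle p-q-n\rangle^\beta$. For such $\theta,n$ and every $A$,

$$|A^i_q(\theta,n)|\le C_A\langle p-q-n\rangle^{-A}\,\omega(z_i-n).\tag{B.1}$$

We also need the estimates

$$\sum_{|n|\le M}\omega(z-n)\lesssim M^{d-1}\quad(M\ge1),\qquad\int_{\mathbb S^{d-1}}\omega(\kappa\theta+n)\,d\theta\lesssim\langle n\rangle^{-1}\quad(|n|\le\kappa/2).\tag{B.2}$$

The first holds because a spherical layer of unit thickness contains $\lesssim M^{d-1}$ lattice points with $|n|\le M$. For the second, note that

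$$\big||\kappa\theta+n|-\kappa\big|\asymp|n|\,\Big|\theta\frac n{|n|}+\frac{|n|}{2\kappa}\Big|,\qquad\frac{|n|}{2\kappa}\le\frac14,$$

and that $\theta n/|n|$ has bounded density on $[-\frac12,\frac12]$.

**Lemma B.1.** *Let $S\subset\Sigma$ be measurable, let $1\le M\le\kappa/2$, and let $\mathcal N\subset\Lambda\cap\overline B_M$. For $t\in\ell^2(\mathcal N)$,*

$$\|Z^1t\|^2_{L^2(S)}\prec\Big(\max_{n\in\mathcal N}\min\{|S|,\langle n\rangle^{-1}\}+(M/\kappa)^{d-1}\Big)\|t\|^2,$$

$$\|Z^2t\|^2_{L^2(S)}\prec\big(|S|+(M/\kappa)^{d-1}\big)\sum_n\omega(k-n)|t_n|^2.$$

*The probability bounds are uniform in $S$, $M$ and $\mathcal N$.*

*Proof.* By (B.1), the $(n,n')$ entry of $\sum_q(A_q^1)^*A_q^1$ is bounded by

$$C\langle n-n'\rangle^{-d-1}\int_S\omega(\kappa\theta+n)\,d\theta.$$

By (B.1) and (B.2), the kernel of $\sum_qA_q^1(A_q^1)^*$ is bounded by $CM^{d-1}\langle\kappa(\theta-\theta')\rangle^{-d-1}$. Schur's test bounds the norms of these two operators by constant multiples of the two terms in the first assertion.

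Writing the $g_q$ in terms of independent real Gaussians leaves both sums unchanged. The first assertion now follows from (2.8), with large $r$, and Markov's inequality.

For $Z^2$, apply the same argument to the kernels $A^2_q(\theta,n)\,\omega(k-n)^{-1/2}$. The two norms are then $\lesssim|S|$ and $\lesssim(M/\kappa)^{d-1}$. □

For $h\in\mathcal V-\mathcal V$, let $t^h\in\mathcal H$ consist of the coefficients (A.1) with $|n|<K$. Then

$$\|h-\Pi t^h\|\lesssim K^{1/2}\tau,\qquad\|\kappa^{\beta+1}Th-Zt^h\|_\Sigma\prec\tau.\tag{B.3}$$

The first bound follows from (A.1). For the second, split the range $K\le|n|\le\kappa/2$ into dyadic blocks $|n|\sim M$. By Lemma B.1 with $S=\Sigma$, and by (B.2), the squared norm of the contribution of a block is

$$\prec\big(M^{-1}+(M/\kappa)^{d-1}\big)M^{d-2m}+M^{d-1-2m}\lesssim\tau^2.$$

Here we used $m>d$, $M\ge K$ and (A.2). There are $O(\log\kappa)$ blocks. By (A.9), the frequencies $|n|>\kappa/2$ contribute a norm $\prec\kappa^{\beta+1-(d+1)/2+d/2-m}\le\tau$. This proves (B.3).

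### B.2 A deterministic lower bound

For $t\in\mathcal H$ put

$$\Phi_\theta=\kappa\,\mathcal G_{-\kappa\theta}\Pi t,\qquad\varphi_\theta=\chi\,(\Phi_\theta+\kappa\,\mathcal G_k\Pi t),\qquad d_t(\theta)=\min_{\lambda\in\mathbb C}\|\varphi_\theta-\lambda\chi\|.$$

**Lemma B.2.** *For $t\in\mathcal H$,*

$$\int_\Sigma d_t(\theta)^2d\theta\ge cK^{-1}\|\Pi t\|^2-O(\kappa^{-\infty})\|t\|^2.$$

*Proof.* Normalise $\|t\|=1$ and put $u=\Pi t$. Then $\|u\|_{H^r}\le C_rK^r$, and $\widehat u$ is $O(\kappa^{-\infty})$ in $L^2(\mathbb R^d\setminus B_{2K})$.

*Step 1: localisation.* Let $\Gamma_\theta$ be the cone of points making an angle less than $40^\circ$ with $-\theta$. For $x\in\Omega_0$ and $y\in B_2$, the kernel of $\mathcal G_{-\kappa\theta}$ is

$$e^{i\kappa(|x-y|+\theta(x-y))}a_\kappa(x-y),$$

where $a_\kappa$ and all its derivatives are $O(\kappa^{(d-3)/2})$. The angle between $x-y$ and $x$ is at most $30^\circ$. If $x\notin\Gamma_\theta$, the $y$-gradient of $|x-y|+\theta(x-y)$ is therefore bounded away from zero. Each integration by parts gains $K/\kappa$, so

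$$\Phi_\theta=O(\kappa^{-\infty})\quad\text{on }\Omega_0\setminus\Gamma_\theta.$$

*Step 2: comparison of two directions.* Let $\theta,\theta'\in\Sigma$ with $\theta\theta'\le0$. The term $\kappa\mathcal G_ku$ does not depend on $\theta$, and $\chi=1$ on $\Omega_0$. Hence, for some $\lambda\in\mathbb C$,

$$\|\Phi_\theta-\Phi_{\theta'}-\lambda\|_{L^2(\Omega_0)}\le d_t(\theta)+d_t(\theta').$$

The cones $\Gamma_\theta$ and $\Gamma_{\theta'}$ are disjoint, and their complement occupies a fixed positive fraction of $\Omega_0$. Restriction to that complement bounds $|\lambda|$. Restriction to $\Gamma_\theta$ then gives

$$\|\Phi_\theta\|_{L^2(\Omega_0)}\lesssim d_t(\theta)+d_t(\theta')+O(\kappa^{-\infty}).$$

For each $\theta$, the admissible $\theta'$ form a set of measure at least $c$, because $\Sigma$ omits only a cap of angular radius $60^\circ$. Squaring and integrating gives

$$\int_\Sigma\|\Phi_\theta\|^2_{L^2(\Omega_0)}d\theta\lesssim\int_\Sigma d_t(\theta)^2d\theta+O(\kappa^{-\infty}).\tag{B.4}$$

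*Step 3: flux.* Put $F=e^{-i\kappa\theta x}u$ and $\Psi=\mathcal GF$, so that $\kappa|\Psi|=|\Phi_\theta|$. Let $\zeta\in C_c^\infty(B_5)$ be real and equal to $1$ near $\overline B_4$. Green's formula and the Caccioppoli inequality for $(\Delta+\kappa^2)\Psi=0$ in $\Omega_0$ give

$$\Big|\operatorname{Im}\int\overline\Psi F\Big|=\Big|\operatorname{Im}\int\overline\Psi\,\nabla\zeta\cdot\nabla\Psi\Big|\lesssim\kappa\|\Psi\|^2_{L^2(\Omega_0)}.$$

By (2.4),

$$\|\Phi_\theta\|^2_{L^2(\Omega_0)}\gtrsim\kappa^{d-1}\int_{\mathbb S^{d-1}}|\widehat u(\kappa\theta'-\kappa\theta)|^2d\theta'=\int|\widehat u(y)|^2\,\delta_0\Big(\theta y+\frac{|y|^2}{2\kappa}\Big)dy,$$

where $\delta_0$ is the Dirac measure.

For $0<|y|\le\kappa$, the solutions of $\theta y=-|y|^2/(2\kappa)$ are

$$\theta=-r\frac y{|y|}+\sqrt{1-r^2}\,e,\qquad r=\frac{|y|}{2\kappa}\le\frac12,\quad e\perp y,\quad|e|=1.$$

Those with $ek\le0$ belong to $\Sigma$, and they make up at least half of the solutions. By the coarea formula, the integral of the Dirac factor over $\Sigma$ is at least $c/|y|$. The left side of (B.4) is therefore at least $cK^{-1}\int_{B_{2K}}|\widehat u|^2$. Plancherel's formula completes the proof. □

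### B.3 Concentration

**Lemma B.3.** *There is $c_1>0$ such that, for every fixed $\varepsilon_2\in(0,\frac12)$, with overwhelming probability*

$$\|\operatorname{Re}(\overline UZt)\|_\Sigma^2\ge K^{-1}\big(c_1\|\Pi t\|^2-2\varepsilon_2\|t\|^2\big)\qquad\text{for all }t\in\mathcal H.$$

*Proof.* We have $U(\theta)=\sum a_qg_q$ and $Zt(\theta)=\sum b_qg_q$, where

$$a_q=\kappa^\beta\langle q\rangle^{-\beta}\widehat\chi(p-q),\qquad b_q=\kappa^\beta\langle q\rangle^{-\beta}\widehat\varphi_\theta(p-q).$$

Define $\widetilde U$ and $\widetilde Z$ by keeping only the terms with $|q-p(\theta)|\le2K$. Regard $\mathcal H$ as a real Hilbert space. By (B.1) and the decay of $\widehat\chi$, all moments of the Hilbert–Schmidt norm of the operator

$$\mathcal H\to L^2(\Sigma),\qquad t\mapsto\operatorname{Re}(\overline UZt)-\operatorname{Re}\big(\overline{\widetilde U}\widetilde Zt\big),\tag{B.5}$$

are $O(\kappa^{-\infty})$. It is enough to study the quadratic form

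$$W(t)=\big\|\operatorname{Re}\big(\overline{\widetilde U}\widetilde Zt\big)\big\|_\Sigma^2.$$

*The expectation.* All retained $q$ satisfy $qk>0$ and $\kappa^\beta\langle q\rangle^{-\beta}\asymp1$. In particular, the retained $g_q$ are independent and circular.

Fix $\theta$, and let $a,b$ be the truncated coefficient vectors. Write $b=\lambda a+b'$ with $b'\perp a$. Then $\sum b'_qg_q$ is circular and independent of $\widetilde U$. Conditioning on $\widetilde U$ gives

$$\mathbb E\big(\operatorname{Re}(\overline{\widetilde U}\widetilde Zt)\big)^2\ge\tfrac12\|a\|^2\|b-\lambda a\|^2.$$

For $F$ supported in $Q$ we have $\sum_q|\widehat F(p-q)|^2=|Q|\,\|F\|^2$. Thus $\|a\|\asymp1$, and $|\lambda|\lesssim\|t\|$ by (2.3). The omitted coefficients of $\chi$ and $\varphi_\theta$ are $O(\kappa^{-\infty})$ and $O(\kappa^{-\infty})\|t\|$ in $\ell^2$, by (2.1) and (2.3). Hence

$$\|b-\lambda a\|^2\ge c\,d_t(\theta)^2-O(\kappa^{-\infty})\|t\|^2.$$

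Lemma B.2 gives

$$\mathbb EW(t)\ge cK^{-1}\|\Pi t\|^2-O(\kappa^{-\infty})\|t\|^2.\tag{B.6}$$

*The fluctuations.* Partition $\Sigma$ into its intersections $\Sigma_j$ with the cubes of a grid in $\mathbb R^d$ of side $K/\kappa$. Then $|\Sigma_j|\lesssim(K/\kappa)^{d-1}$. Let $W_j$ be the contribution of $\Sigma_j$ to $W$, identified with a symmetric matrix.

Colour the cubes by their integer coordinates modulo $6$. Distinct cubes of one colour are at distance at least $5K/\kappa$. The corresponding $W_j$ depend on disjoint sets of the retained $g_q$, so they are independent.

Put

$$B=\mathbb EW+K^{-1}\mathrm{Id},\qquad X_j=B^{-1/2}W_jB^{-1/2}.$$

Then $X_j\ge0$ and $\sum\mathbb EX_j\le\mathrm{Id}$. By (A.4), Lemma B.1, the bound on (B.5), and (A.2),

$$\|X_j\|\le K\|W_j\|\prec K(K/\kappa)^{d-1}=\kappa^{-2\varepsilon_1}.$$

Replace $X_j$ by zero when $\|X_j\|>\kappa^{-\varepsilon_1}$. With overwhelming probability no matrix is changed. The expectations change by $O(\kappa^{-\infty})$, because $\mathbb E\|X_j\|^2$ is polynomially bounded.

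Apply (2.9) to each of the $6^d$ colours, with $R=\kappa^{-\varepsilon_1}$, $\lambda=6^{-d}\varepsilon_2/2$ and dimension $O(K^d)$. We obtain $W\ge\mathbb EW-\varepsilon_2B$ with overwhelming probability. Together with (B.6) and the bound on (B.5), this proves the lemma. □

### B.4 Completion of the proof

Apply Lemma B.3 to $t^h$ with $\varepsilon_2\le c_1/8$. Since $\|t^h\|\le\|h\|$, the first bound in (B.3) gives

$$\|\operatorname{Re}(\overline UZt^h)\|_\Sigma\ge\tfrac12\sqrt{c_1}\,K^{-1/2}\|h\|-C\tau.$$

By (A.4) and the second bound in (B.3),

$$\|\kappa^{2\beta+1}Lh-2\operatorname{Re}(\overline UZt^h)\|_\Sigma\prec\tau.$$

Thus, for each $k$, estimate (3.7) holds for all $h\in\mathcal V-\mathcal V$ with overwhelming probability. The same is true of (3.8), by Lemma A.2, and of the bound $|\mu-1|\le1/4$ on $D$, by (A.3).

It remains to treat all $k$ at once. In each shell $j\le|k|<j+1$, choose a net of mesh $j^{-C'}$ and polynomial cardinality. By the Borel–Cantelli lemma, almost surely the three bounds hold at all but finitely many net points.

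Fix such a realisation, with $\|w\|_\infty<\infty$. By (2.3), (2.6) and (2.7), the norm of $(1-\mathcal G_kV)^{-1}$ on $L^\infty(B_6)$ is polynomially bounded in $\kappa$. Differentiating (2.2) and (3.4) shows that $\mu$, $f[V]$, $Lh$ and their $k$-derivatives are uniformly bounded by $\kappa^C$ for large $\kappa$, where $C=C(d)$. In addition, $|\Sigma_k\triangle\Sigma_{k'}|\lesssim|k-k'|$.

The squares of the left sides of (3.7) and (3.8) therefore have polynomial local Lipschitz constants in $k$, uniformly on $\mathcal V\times\mathcal V$. Since $\tau\ge\kappa^{-m}$, a sufficiently large $C'$ extends the bounds to all large $k$, with $c/2$, $2\varepsilon$ and $1/2$ in place of $c$, $\varepsilon$ and $1/4$. As $\varepsilon$ is arbitrary, Proposition 3.3 follows. □

## Appendix C. Proofs of Theorem 3.4 and Proposition 3.5

### C.1 Proof of Theorem 3.4

We combine the decay of high multipoles, as in [12], with the antipodal argument used for nonlinear widths in [4].

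*Step 1: finite rank approximation.* Let $\mathcal A=\{\frac12\le|x|\le R\}$. There is $r_0\in(0,\frac14)$ such that, for $x\in\mathcal A$, the function $y\mapsto G(x-y)$ is holomorphic and bounded by $e^{C\kappa}$ for $y\in\mathbb C^d$, $|y|\le2r_0$. Its Taylor polynomial of degree $J$ has error at most $e^{C\kappa}2^{-J}$ on $B_{r_0}$.

The Taylor coefficients are multiples of $\partial^\alpha G(x)$, $|\alpha|\le J$. The Helmholtz equation eliminates those with $\alpha_1\ge2$, so they span a space of dimension $O(J^{d-1})$. Take $J$ proportional to $\kappa$, with a large constant. We obtain a bounded linear operator $P$ of real rank $r\le C_1\kappa^{d-1}$ such that

$$\|\mathcal GF-PF\|_{L^2(\mathcal A)}\le e^{-3\kappa}\|F\|,\qquad F\in L^2(B_{r_0}).\tag{C.1}$$

*Step 2: a cube of potentials.* Let $M=\lceil(2C_1\kappa^{d-1})^{1/d}\rceil$. Fix a real nonzero $\eta_0\in C_c^\infty(B_{r_0})$, and put

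$$v_t=c_2M^{-m}\eta_0(x)\sum_{n\in\{1,\dots,M\}^d}t_n\cos(A_0nx),\qquad t\in[-1,1]^{M^d}.$$

For a large constant $A_0$, the Gram matrix of the functions $\eta_0\cos(A_0nx)$ is diagonally dominant, uniformly in $M$. Hence $\|v_t\|\gtrsim M^{-m}\|t\|$. For small $c_2$, the rapid decay of $\widehat\eta_0$ gives $|\widehat v_t(p)|\le\frac N2\langle p\rangle^{-m}$.

Take the constant $c$ in the theorem so small that $\|\mathcal Gw\|\le1/4$ as an operator on $L^2(B_R)$. The scattering solutions $\psi_t$ for $v_t+w$ are then bounded in $L^2(B_R)$ and continuous in $t$. Thus

$$F_t=v_t\psi_t-v_{-t}\psi_{-t}$$

is bounded in $L^2(B_{r_0})$, and is continuous and odd in $t$.

The $r$-skeleton of the cube is $(r-1)$-connected, so it receives a continuous odd map from $\mathbb S^r$; see [13, Section 5.3]. By the Borsuk–Ulam theorem, $PF_t=0$ at some point $t$ of this skeleton. At least $M^d-r\ge M^d/2$ coordinates of this $t$ equal $\pm1$. Therefore

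$$\|v_t-v_{-t}\|\gtrsim M^{d/2-m}\gtrsim\kappa^{-\frac{d-1}d(m-\frac d2)}.$$

*Step 3: the amplitudes.* The difference $\Psi=\psi_t-\psi_{-t}$ satisfies $\Psi=\mathcal GF_t+\mathcal G(w\Psi)$. Since $\operatorname{supp}w\subset\mathcal A$, estimate (C.1) gives $\|\Psi\|_{L^2(\mathcal A)}\lesssim e^{-3\kappa}$.

Take $\zeta\in C_c^\infty(D)$ equal to $1$ on $B_{3/4}$. In $\{\frac12<|x|<1\}$ the function $\Psi$ solves the Helmholtz equation. Interior estimates give $[\Delta,\zeta]\Psi=O(e^{-2\kappa})$ in every fixed $C^j$ norm. Moreover,

$$(\Delta+\kappa^2)(\zeta\Psi)=F_t+[\Delta,\zeta]\Psi.\tag{C.2}$$

The Fourier transform of the left side vanishes on the sphere of radius $\kappa$. Consequently

$$f[v_t+w]-f[v_{-t}+w]=\int e^{-i\kappa\theta x}\big(w\Psi-[\Delta,\zeta]\Psi\big)dx=O(e^{-2\kappa}).$$

This proves (3.9) with $v=v_t$ and $v'=v_{-t}$.

*Step 4: exact equality.* For the background (3.1), Proposition 3.3 gives $|\psi_t|\ge1/2$ on $D$. Put

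$$\psi'=\psi_t-\zeta\Psi,\qquad v'=v_{-t}-\frac{[\Delta,\zeta]\Psi}{\psi'},$$

where the quotient is extended by zero outside $\operatorname{supp}\nabla\zeta$. On that support $|\psi'|\ge1/4$, and the derivatives of $\psi'$ are polynomially bounded in $\kappa$. The quotient is thus $O(e^{-\kappa})$ in every fixed $C^j$ norm. Hence $v'\in\mathcal V$, and the lower bound on $\|v_t-v'\|$ persists.

By (C.2), $(\Delta+\kappa^2)\psi'=(v'+w)\psi'$. Since $\psi'=\psi_t$ outside $D$, the function $\psi'$ is the scattering solution for $v'+w$, and $f[v'+w]=f[v_t+w]$. □

### C.2 Proof of Proposition 3.5

We may assume that $k=(\kappa,0,\dots,0)$. Choose a real nonzero $\phi\in C_c^\infty(D)$, odd in $x_1$, and put $S=x_1+\kappa^{-2}\phi$. For large $\kappa$ we have $\partial_1S>1/2$. Let $\rho>0$ solve the transport problem

$$\operatorname{div}(\rho^2\nabla S)=0,\qquad\rho=1\quad\text{for }x_1\le-1.$$

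Then $\rho=1+O(\kappa^{-2})$ in every fixed $C^j$ norm.

The reflection of $\rho$ in $\{x_1=0\}$ solves the same equation and agrees with $\rho$ on that hyperplane. Hence $\rho$ is even in $x_1$, and $\rho=1$ for $x_1\ge1$ as well. Outside $D$ we have $\partial_1\rho=0$, so $\rho=1$ there.

The function $\psi=\rho e^{i\kappa S}$ equals $e^{ikx}$ outside $D$ and solves (1.1) with the real potential

$$v=\frac{\Delta\rho}\rho+\kappa^2\big(1-|\nabla S|^2\big)=-2\partial_1\phi+O(\kappa^{-2}).$$

The remainder estimate holds in every fixed $C^j$ norm. Thus $f[v]\equiv0$. If $\phi$ is fixed sufficiently small, then $v\in\mathcal V$ and $\|v\|\ge c$ for all large $\kappa$. □

## References

1. A.D. Agaltsov, T. Hohage, R.G. Novikov, *An iterative approach to monochromatic phaseless inverse scattering*, Inverse Problems 35, 024001 (2019)
2. S. Agmon, *Spectral properties of Schrödinger operators and scattering theory*, Ann. Scuola Norm. Sup. Pisa (4) 2, 151–218 (1975)
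3. J. Chiu, L. Demanet, *Matrix probing and its conditioning*, SIAM J. Numer. Anal. 50, 171–193 (2012)
4. R.A. DeVore, R. Howard, C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math. 63, 469–478 (1989)
5. A. Fannjiang, *Uniqueness theorems for tomographic phase retrieval with few diffraction patterns*, arXiv:2112.14726
6. T. Helin, M. Lassas, L. Oksanen, *Inverse problem for the wave equation with a white noise source*, Comm. Math. Phys. 332, 933–953 (2014)
7. T. Hohage, R.G. Novikov, V.N. Sivkin, *Phase retrieval and phaseless inverse scattering with background information*, Inverse Problems 40, 105007 (2024)
8. R. Horisaki, K. Fujii, J. Tanida, *Diffusion-based single-shot diffraction tomography*, Opt. Lett. 44, 1964–1967 (2019)
9. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997
10. T. Latychevskaia, *Three-dimensional structure from single two-dimensional diffraction intensity measurement*, Phys. Rev. Lett. 127, 063601 (2021)
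11. F. Lust-Piquard, *Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$*, C. R. Acad. Sci. Paris Sér. I 303, 289–292 (1986)
12. N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems 17, 1435–1444 (2001)
13. J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003
14. R.G. Novikov, *An iterative approach to non-overdetermined inverse scattering at fixed energy*, Sbornik: Mathematics 206, 120–134 (2015)
15. R.G. Novikov, *Explicit formulas and global uniqueness for phaseless inverse scattering in multidimensions*, J. Geom. Anal. 26, 346–359 (2016)
16. R.G. Novikov, V.N. Sivkin, *Phaseless inverse scattering with background information*, Inverse Problems 37, 055011 (2021)
17. R.G. Novikov, T. Xu, *On phase retrieval for continuous and discrete Fourier transforms*, arXiv:2604.25662
18. K.S. Raines, S. Salha, R.L. Sandberg, H. Jiang, J.A. Rodríguez, B.P. Fahimian, H.C. Kapteyn, J. Du, J. Miao, *Three-dimensional structure determination from a single view*, Nature 463, 214–217 (2010)
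19. P. Thibault, *Feasibility of 3D reconstructions from a single 2D diffraction measurement*, arXiv:0909.1643
20. J.A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12, 389–434 (2012)
21. H. Wei, *Fundamental limits of 'ankylography' due to dimensional deficiency*, Nature 480, E1 (2011)
22. *Inverse problems with a single random measurement*, preprint, arXiv:2612.13517
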